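\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Who Made the Next Step Possible?\\ Paying for Enabling Without Removing Anything}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open frontier challenge can pay each step for the score it adds. How should it pay a step that
adds nothing itself but makes later progress possible, when identities are free, nobody referees,
and the step cannot be removed from later work? Zanolini and Le leave this open. We show that it is
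enough to sell tickets on the final score along a fixed price curve, with no short sales. This rule
inspects no contribution, never pays more than its budget $B$, and resists fake identities,
splitting, merging and copying. Our main theorem says that it gets enabling work done. Let ideas
with private costs come to operators who each get one chance, and let the ideas depend on each other
in any monotone way. In every equilibrium in which tickets are not overpriced, the expected final
score is at least that of any plan of a fully informed planner, less $\sqrt{c/B}$ for each attempt
of cost $c$ in that plan. If the only outside event is the close, the same holds, up to the price
tick, with no assumption on prices. The loss $\sqrt{c/B}$ is optimal within a factor of $8$ among
all mechanisms, even those with a referee who sees everything but costs. On a chain of steps that
the scorer cannot see, the necessary and sufficient budget is of order $(\sum_k\sqrt{c_k})^2$, among
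rules that later entries cannot revise and fakes cannot exploit.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the work behind a better score does not show in the score. One solver proves a lemma,
another rewrites a data structure, and a third uses both to break the record. In an open frontier
challenge all three are anonymous, their work is public at once, and no judge divides the credit.

Zanolini and Le~\cite{zl} show how to pay the third solver. The \emph{per-step rule} pays each step
the rise it causes in a fixed function of the score. For the first two solvers they examine two
routes. Credit that a follower declares can be worth no more than it costs to lie. A royalty can be
computed by removing the earlier change and scoring what is left, but a renamed copy defeats it, and
what is left may not run: none of the 24 proofs they tried to rebuild without the earlier work
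built. They close by asking for a rule that pays for enabling where removal fails, and that resists
manipulation.

A small case shows what is at stake. The score is $1$ if a theorem is proved before the close, and
$0$ otherwise. With probability $\frac12$, Alice sees in time how to prove a lemma, at a cost of
\$500. If she publishes it, then with probability $\frac12$ Bob sees in time how to finish, also for
\$500. The per-step rule gives Alice nothing. She does not work, and the theorem stays unproved
however large the prize.

Now let the sponsor sell tickets that each pay \$1 times the final score. The price starts at $0$
and rises linearly, reaching \$1 after $20{,}000$ tickets, so the sponsor can lose at most
\$10,000. Speculators buy until the price is $\frac14$. Alice proves her lemma, buys $5{,}000$
tickets for \$1,875, and only then publishes. Her tickets are now worth \$2,500, a gain of \$625.
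Bob later gains \$2,500 in the same way. He may copy her lemma, rewrite it or deny using it; her
tickets pay the same. Someone who makes Alice's purchase with a worthless lemma expects to lose
\$625.

Neither ingredient is ours. The price curve is Hanson's quadratic market scoring
rule~\cite{hanson}, and Hirshleifer~\cite{hirshleifer} saw that an inventor can profit by trading
ahead of her invention. The question is whether this can carry a whole research programme. Each
step is worth something only if strangers take later steps, and speculators bid the price up in
anticipation of all of them. We prove that it can, and that in the worst case no mechanism does much
better.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{2pt}
\item \textbf{A model of enabling without removal} (Section~\ref{sec:model}). Prerequisites can have
  any depth, attempts can fail, and outside news can be good or bad. The sponsor knows none of this.
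\item \textbf{A rule that resists manipulation} (Section~\ref{sec:rule}). On every log, the ticket
  rule keeps the budget and is Sybil-proof, split-proof, merge-proof and non-expropriating
  (Proposition~\ref{prop:robust}).
\item \textbf{A guarantee in every equilibrium} (Section~\ref{sec:upper}). Against any plan, the
  rule loses at most $\sqrt{c/B}$ of score per attempt of cost $c$, provided that tickets are not
  overpriced (Theorem~\ref{thm:main}). When the only news is the close, the proviso can be dropped
  (Theorem~\ref{thm:quiet}).
\item \textbf{Matching lower bounds} (Section~\ref{sec:lower}). No mechanism can guarantee a loss
  below $\frac18\sqrt{c/B}$, even with a referee and verified identities
  (Theorem~\ref{thm:optimal}). So in the worst case openness costs only a constant factor. Even with
  known costs, $d$ invisible steps of unit cost need a budget of order $d^2$ under a wide class of
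  rules, and contributors must risk money (Theorem~\ref{thm:chain}).
\end{itemize}
The guarantees are for risk-neutral operators with capital, who can judge what published work is
worth. The plans we compete with use only ideas whose finders must use them at once or lose them.
Theorem~\ref{thm:chain}(c) shows why some such restriction is needed.

\section{The model}\label{sec:model}

\subsection{Logs and rules}

The challenge is open in the sense of~\cite{zl}: identities are free, work is public, and there is
no referee. A \emph{log} is a list of entries. Each has an identity, a message, and possibly an
artifact, which need not raise the score. The \emph{final score} $x\in[0,1]$ is the frontier at the
close; further entries cannot lower it. A \emph{rule} assigns each entry a net payment, which may be
negative. An operator's \emph{payoff} is the total for the entries of its identities. A rule has
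\emph{cap} $B$ if the net payments sum to at most $B$ for every finite log and every $x$.

We use the four properties of~\cite[Section 2.3]{zl}. A rule is \emph{Sybil-proof} if an operator
cannot raise its payoff by moving its entries to other identities of its own. It is
\emph{split-proof} and \emph{merge-proof} if the operator cannot do so by cutting one entry into two
consecutive ones, or by the reverse. It is \emph{non-expropriating} if appending entries of others
never lowers the payoff.

\subsection{How one step enables another}

\begin{definition}[Research process]\label{def:process}
A \emph{research process} has a countable partially ordered set $S$ of \emph{states}, an initial
state $s_0$, a monotone score $F:S\to[0,1]$, and a distribution on a countable set of
\emph{events}. An event is one of two kinds.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{News} is a monotone map $\nu:S\to S$ with $F(\nu(s))\ge F(s)$. It moves the state from
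  $s$ to $\nu(s)$.
\item An \emph{idea} is a cost $c\ge0$ and a random monotone map $G:S\to S$ with $G(s)\succeq s$.
  Whoever \emph{attempts} it pays $c$ and learns the result $G(s)$. Publishing moves the state to
  $G(s)$. Otherwise the idea is lost and the state stays.
\end{itemize}
One event is drawn independently in each round, and $x=\lim_t F(s_t)$. A state is \emph{final} if
all the maps fix it. Reaching one closes the challenge; for convenience the rounds go on.
\end{definition}

A state is what is publicly known, and $r\succeq s$ means that $r$ offers everything $s$ does.
Monotonicity says that publishing destroys no opportunity. For example, a state can be a library of
lemmas, and an idea can add a lemma whenever some set of prerequisites is present. News can be a
tick of the clock or the discovery that a route is blocked. It may ruin the prospects, though it
cannot undo a score already reached. We do not assume that interactions are pairwise, or that a
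library with one lemma deleted means anything.

A \emph{plan} sees the past and each new idea, with its cost, and decides whether to attempt it. It
publishes every result. For a function $f\ge0$, let
\[
\OPT(f)=\sup_{\text{plans}}\ \E\Big[x-\sum_{\text{attempts}}f(c)\Big].
\]
To say that a rule achieves $\OPT(f)$ is to say that it competes with every plan at once, and loses
at most $f(c)$ for each attempt the plan makes.

\subsection{How operators behave}

Each idea comes privately to a \emph{newcomer}, who holds no tickets. She decides whether to attempt
it. Then she may trade, and she may publish her result if she has one. A newcomer with $c=0$ and
$G$ the identity is a pure speculator.

Before the first round, and at the end of every round, the \emph{crowd} moves. The crowd is everyone
else, including past newcomers and large operators with many identities. It may trade, and it may
publish, which moves the state up. Its members may collude or hold work back.

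A \emph{play} specifies, after every public history, the newcomer's strategy and the law of the
crowd's move. For a history $h$ at the start of a round, write $s(h)$ for the state, $p(h)$ for the
ticket price, and $V(h)$ for the expected final score. Our equilibrium conditions are required after
every history.
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(E1)] \textbf{Newcomers best-respond.} At each of her decisions, a newcomer maximises the
  expected net payment of the entries she makes in her round, less her cost.
\item[(E2)] \textbf{No overpricing.} $p(h)\le V(h)+\eta$, for a slack $\eta\ge0$.
\end{itemize}
Condition (E2) says that holders sell tickets whose price exceeds their expected pay-out. It is one
half of the usual assumption of a competitive market, and it is all we ask of the crowd.

\section{Theory I: the rule and what it resists}\label{sec:rule}

\begin{definition}[Ticket rule]\label{def:ticket}
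The price starts at $0$. An entry may move it from its current value $p$ to any $q\in[0,1]$. The
entry then buys $2B(q-p)$ tickets for $B(q^2-p^2)$, paid at once; for $q<p$ this is a sale. No
identity may sell tickets it does not hold. Each ticket pays $x$ at the close. So the entry's net
payment is
\begin{equation}\label{eq:pay}
2B(q-p)\,x-B(q^2-p^2)=B\big[(x-p)^2-(x-q)^2\big].
\end{equation}
\end{definition}

\noindent The rule's only parameter is $B$. Nobody ever owes money, so abandoning an identity saves
nothing. At price $p$ there are $2Bp$ tickets out, so the holders together can always bring the
price down to $0$.

\begin{proposition}[Every log]\label{prop:robust}
Under the ticket rule:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] \textbf{Cap.} The net payments sum to at most $Bx^2\le B$.
\item[(b)] \textbf{Identities, splits and merges.} None of these changes an operator's payoff.
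\item[(c)] \textbf{Copying.} If entries of others are appended and raise the final score by
  $g\ge0$, an operator who holds $n$ tickets gains exactly $ng$, whatever those entries contain. In
  particular the rule is non-expropriating.
\end{enumerate}
\end{proposition}

\noindent Appendix~\ref{app:upper} has the proofs for this section and the next. By (a), the sponsor
pays no more than under the per-step rule with price curve $Bx^2$. Part (c) is a royalty on all
later progress, which no follower can avoid by hiding its sources. Its rate is one that the
contributor bought. Nobody names a parent, so the limit on declared credit
in~\cite[Theorem 1]{zl} does not bind.

\section{Theory II: the rule gets enabling work done}\label{sec:upper}

Write $\kappa(c)=\sqrt{c/B}$.

\begin{theorem}[The square-root guarantee]\label{thm:main}
Run the ticket rule on any research process.
\begin{enumerate}
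\item[(a)] Every play that satisfies (E1) and (E2) has $\E[x]\ge\OPT(\kappa+\eta)$.
\item[(b)] Suppose there are finitely many states and events, and from every state the challenge
  closes with probability one whatever newcomers do. Then such a play exists with $\eta=0$, in which
  $p(h)=V(h)$ depends only on the state. In it, a newcomer who moves the state from $s$ to $s'$
  expects a net payment of $B\,\big((V(s')-V(s))^+\big)^2$.
\end{enumerate}
\end{theorem}

\noindent Part (b) says what is paid for: a step earns the budget times the square of its effect on
the expected final score. Its own gain in score can be zero. Part (a) says that these payments are
enough, and that no pessimistic equilibrium escapes the bound.

\medskip\noindent\emph{Proof sketch.} Let $U(s)$ be the worst expected final score over all
histories whose state is at least $s$. A newcomer who can reach $s'$ can safely buy up to $U(s')$.
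This covers her cost once $U(s')$ exceeds the price by $\kappa(c)$. She may prefer another move, but
she cannot sell short, so any move that earns as much must also leave good prospects. At a history
that is nearly the worst for $s$, (E2) keeps the price from being much above $U(s)$. Hence $U$
satisfies the planner's Bellman inequality with charges $\kappa+\eta$.

\begin{corollary}\label{cor:budget}
Suppose some plan makes $d$ attempts in expectation, at expected total cost $C$, and reaches
expected score $x^*$. Under (E1), and (E2) with $\eta=0$, the ticket rule reaches at least
$x^*-\sqrt{dC/B}$. So a budget of $dC/\varepsilon^2$ loses at most $\varepsilon$.
\end{corollary}

\paragraph{Without news, no market assumption is needed.} Call a process \emph{quiet} if news has
positive probability and always leads to a final state. Its ideas are still arbitrary. For such a
process we remove the crowd and keep only the game among newcomers. One speculator makes the opening
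move, and nobody ever sells. Prices are multiples of a tick $\tau=1/M$, where the integer $M$ can be
as large as we like.

\begin{theorem}[Every equilibrium of a quiet process]\label{thm:quiet}
In this game, plays that satisfy (E1) exist, and every one of them has
$\E[x]\ge\OPT(\kappa+\tau)-\tau$.
\end{theorem}

\noindent Here speculators are strategic. Each knows that her purchase raises the price for later
finders and may stop them from working. Strategies may depend on the whole history. The proof shows
that low enough prices fulfil themselves: once such a price is reached, the expected final score is
at least that price.

Both guarantees survive if the sponsor also runs the per-step rule from a second budget; see the
note after Lemma~\ref{lem:newcomer}.

\section{Theory III: the square root cannot be avoided}\label{sec:lower}

\subsection{A referee would not help much}

Give the sponsor every advantage except knowledge of the realised costs. A \emph{mechanism} is any
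game with payments, together with a play of it, in which only newcomers make steps. It may be
tailored to the process. It may see who each operator is, what each idea would achieve, and whether
it is carried out. We require three things.
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(M1)] Every participant's expected net payment covers her expected cost. For a newcomer this
  holds given the history and her idea.
\item[(M2)] No newcomer gains by acting as if her idea had a different cost.
\item[(M3)] The participants' expected net payments sum to at most $B$.
\end{itemize}

\begin{theorem}[Optimality]\label{thm:optimal}
Let $f\ge0$ satisfy $f(c)\to0$ as $c\to0$. Suppose that on every finite research process some
mechanism satisfying (M1)--(M3) has $\E[x]\ge\OPT(f)$. Then
\[ f(c)\ge\tfrac18\sqrt{c/B}\qquad\text{for all } 0<c\le B. \]
\end{theorem}

\noindent\emph{Proof sketch.} Let each step raise the chance of success by $\Delta$, and let news
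knock it back equally often. About $1/\Delta^2$ steps are made before the outcome is known. Most are
nearly free, and a few cost $c$. Cheap steps can pose as dear ones, so buying the dear ones costs
about $c/\Delta^2$. This exceeds $B$ when $\Delta$ is much below $\sqrt{c/B}$
(Appendix~\ref{app:lower}).

\subsection{The price of a chain that the scorer cannot see}

Theorem~\ref{thm:optimal} rests on hidden costs. The square root also appears when costs are known
and only the steps are hidden from the rule.

The \emph{chain} with costs $c_1,\dots,c_d>0$ has states $\bot\prec0\prec1\prec\dots\prec d\prec\top$
and starts at $0$. The two ends are final. The score is $1$ at $\top$ and $0$ elsewhere. Idea $k$
has probability $(1-\delta)/d$ and cost $c_k$; it takes $k-1$ to $k$ and fixes the other states.
With the remaining probability $\delta\in(0,1)$, news closes the challenge. It sends $d$ to $\top$
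or $\bot$ with equal chances, and every lower state to $\bot$. Let $A=\sum_k\sqrt{c_k}$.

Call a rule \emph{settled} if an entry's net payment depends only on the log up to that entry and on
$x$. Later participants then have no say in it. The per-step rule and the ticket rule are settled.
So is every menu of bonds, stakes or bets against the sponsor on the final score, with or without
short sales.

Fix a settled rule and a play of the chain in which only newcomers make steps. Let $V_t$ be the
chance of success after round $t$, where round $0$ is the opening. Let $\ell_t(v)$ be the expected
net payment of the entries of round $t$ if success has probability $v$. It is affine in $v$.
Consider three conditions on the rounds before the close.
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(C1)] \textbf{Work is paid.} $\ell_t(V_t)$ is at least the cost spent in round $t$, for
  $t\ge0$.
\item[(C2)] \textbf{Fakes are not.} $\ell_t(V_{t-1})\le0$ for $t\ge1$.
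\item[(C3)] \textbf{Going it alone does not pay.} If a step is made in round $t$, then
  $\ell_t(V_t)$ is at least $\rho$ times the expected net payment, at $v=\frac12$, of any list of
  entries that could be appended at the start of round $t$.
\end{itemize}
The rule cannot tell a step from junk, so anyone could make the entries of round $t$ without doing
any work. Condition (C2) says that this does not pay, with the work of others held fixed as
in~\cite{zl}. The play of Theorem~\ref{thm:main}(b) satisfies (C1) and (C2). Condition (C3) is
needed only if we leave our model and let a finder keep her step secret and, with probability
$\rho\in(0,1)$, finish the chain alone at no further cost.

\begin{theorem}[Chains]\label{thm:chain}
Let a settled rule have cap $B$, and let (C1) and (C2) hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] \textbf{Budget.} $\E[x]\le B/A^2$.
\item[(b)] \textbf{Stakes.} If no entry's net payment is ever negative, then $\E[x]=0$.
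\item[(c)] \textbf{Hold-up.} If (C3) also holds, then $\E[x]\le(1-\rho)^{d-1}B/c_d$.
\end{enumerate}
Conversely, if $\delta\le1/(5d^2)$, the ticket rule with $B=64A^2$ has $\E[x]\ge\frac14$ under (E1),
and (E2) with $\eta=0$.
\end{theorem}

\noindent So the budget for a success probability of $\frac14$ lies between $A^2/4$ and $64A^2$. For
$d$ steps of unit cost it is of order $d^2$. A sponsor who could see the steps would pay $d$.

\section{Related work}\label{sec:related}

\paragraph{The problem comes from open challenges.} The setting, the four properties and the
question are from~\cite{zl}. Their per-step rule, after Abernethy and Frongillo~\cite{af}, applies a
market scoring rule to the current score. We apply one to a forecast of the final score, and
Proposition~\ref{prop:robust} is the familiar telescoping of such rules~\cite{hanson}. Recent
proposals for open research by AI agents call for credit to intermediate work~\cite{tomasev}, or
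record priority and declared dependence on a ledger~\cite{discovery}.

\paragraph{Rewarding invention through trade is an old idea.} Besides~\cite{hirshleifer}, see
Hanson's information prizes~\cite{infoprize}, the market experiments of Meloso, Copic and
Bossaerts~\cite{meloso}, and the forward contracts of Cohen and Glazer~\cite{cohen}. A trader who
buys and then raises a firm's value is studied in finance~\cite{kylevila}. Chari, Golosov and
Tsyvinski~\cite{chari} show that prizes based on market signals fail when the inventor can
manipulate the signals. Our rule awards no prize on a price: pushing the price up only buys tickets.
Prediction markets whose traders affect the outcome are studied in~\cite{shi,chakraborty,di}, as a
hazard to avoid or in games with few agents. We know of no earlier guarantee against a planner for
general cumulative research, and no matching lower bound.

\paragraph{Contracts and patents ask more of the sponsor.} Ideas that arrive at random to different
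innovators are a standard model~\cite{ost,hlm}. There the reward is a right to exclude, which an
open challenge cannot grant. Banerjee, Goel and Krishnaswamy~\cite{banerjee} reward partial progress
on known subtasks. The closest formal antecedent of our square root is in multi-agent contracts.
D\"utting, Ezra, Feldman and Kesselheim~\cite[Proposition 2.1 and Lemma 3.3]{defk} give each agent a
share equal to cost over marginal effect, and bound $\sum_i\sqrt{c_i}$ for the optimal team. Their
principal knows the agents and their costs, and can query the success function. The last step in the
proof of Theorem~\ref{thm:chain}(a) is the same calculation. Rewards that grow geometrically along a
chain, as in part (c), are familiar from query incentive networks~\cite{kr}.

\section{Conclusion}\label{sec:conclusion}

\paragraph{What is answered.} Enabling can be paid for without removal, declared ancestry or a
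referee, by a rule that keeps the four properties and the cap of the per-step rule. Its loss per
attempt is, up to a constant, the best that any mechanism can guarantee.

\paragraph{The open problem: strategic holders and bad news.} Theorem~\ref{thm:main} assumes (E2),
and Theorem~\ref{thm:quiet} does without it only for quiet processes. A large holder may choose not
to sell, and the chance to sell first after bad news can lift a ticket above its expected pay-out.
We have no guarantee for the game in which such holders are fully strategic.

\paragraph{Four limits.} First, contributors need capital and bear risk.
Theorem~\ref{thm:chain}(b) shows that this is not peculiar to our rule. Second, the rule pays for
enabling that its author foresees, and it also pays whoever is first to trade on public information.
Third, operators who can hold work back are allowed in the crowd, but their ideas do not count in
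$\OPT$. Fourth, Theorem~\ref{thm:chain} does not cover rules that let later participants overturn a
payment, or that deter a fake by letting it ruin the project. Theorem~\ref{thm:optimal} covers both.

\section*{Use of generative AI}
The results and the text of this paper were produced by an AI system. It reports no experiments.

\appendix

\section{Proofs for Sections~\ref{sec:rule} and~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
(a) The right side of \eqref{eq:pay} telescopes. If the last price is $q$, the sum is
$B[x^2-(x-q)^2]$.

(b) Formula \eqref{eq:pay} does not involve the identity. Consecutive moves from $p$ to $y$ and from
$y$ to $q$ sum to the move from $p$ to $q$. Extra identities do not loosen the ban on short sales,
since non-negative holdings have a non-negative sum.

(c) Appending entries leaves the earlier prices unchanged. By the left side of \eqref{eq:pay}, the
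operator's payoff is $nx$ minus a constant, and $n\ge0$.
\end{proof}

\subsection{Two lemmas}

For a bounded $U:S\to\mathbb{R}$ and $f\ge0$, define the planner's Bellman operator
\[
(T_fU)(s)=\E\Big[\one_{\mathrm{news}}\,U(\nu(s))+
\one_{\mathrm{idea}}\max\big\{U(s),\ \E_G\,U(G(s))-f(c)\big\}\Big].
\]
The outer expectation is over the event. The first lemma is the standard verification argument.

\begin{lemma}\label{lem:verify}
If $U$ is bounded, $U\ge F$ and $U\ge T_fU$, then $U(s_0)\ge\OPT(f)$.
\end{lemma}

\begin{proof}
Fix a plan, and let $K_t$ be the sum of $f(c)$ over its attempts in the first $t$ rounds. We may
assume $\E K_\infty<\infty$. Given the past, the expectation of $U(s_{t+1})-(K_{t+1}-K_t)$ is at most
$(T_fU)(s_t)\le U(s_t)$. Hence
$U(s_0)\ge\E[U(s_t)-K_t]\ge\E F(s_t)-\E K_\infty$. Let $t\to\infty$.
\end{proof}

The second lemma turns a profit that a newcomer could secure into a bound on the final score,
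whatever she actually does.

\begin{lemma}\label{lem:newcomer}
Let a newcomer with an idea of cost $c$ face price $p$ and obey (E1). Suppose that each possible
result has a feasible \emph{target} price $w$ with this property: if $w>p$, then buying up to $w$ and
publishing leaves an expected final score of at least $w$. Let $V'$ be the expected final score just
after her actual move. Then
\[ \E\,(V'-p)^+\ \ge\ \E\,(w-p)^+-\kappa(c), \]
where the expectations are over the result and her own randomisation. Also, $V'\ge p$ whenever she
buys.
\end{lemma}

\begin{proof}
She holds no tickets, so she moves the price to some $q\ge p$. By \eqref{eq:pay}, her expected net
payment is $B(q-p)(2V'-p-q)$. If $q>p$ and $V'<p$, this is negative, and not buying would be better.
That proves the last claim. Maximising the expression over $q\ge p$ with $V'$ fixed shows that it is
at most $B\,((V'-p)^+)^2$.

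Once she has a result, she can secure $B\,((w-p)^+)^2$: she buys up to $w$ and publishes if $w>p$,
and buys nothing otherwise. So if she attempts the idea, (E1) gives $(V'-p)^+\ge(w-p)^+$ for each
result.

If she does not attempt it, her move is at least as good as attempting. By Jensen's inequality,
\[
B\,\big((V'-p)^+\big)^2+c\ \ge\ B\,\E\big[((w-p)^+)^2\big]\ \ge\ B\,\big(\E(w-p)^+\big)^2 .
\]
Divide by $B$, take square roots and use $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$. This gives
$(V'-p)^++\kappa(c)\ge\E(w-p)^+$. She decides whether to attempt before she sees the result, so
averaging the two cases proves the lemma.
\end{proof}

\noindent Suppose publishing also earns a non-negative bonus that depends only on the old state and
the result, as under the per-step rule. Let the comparison move always publish. It then earns at
least the bonus of her actual move, so every inequality above still holds.

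\subsection{The two guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $f=\kappa+\eta$, and define
\[ U(s)=\inf\{V(h):\ s(h)\succeq s\}. \]
The infimum is over all histories at the start of a round, on or off the path of play, and is $1$ if
there are none. Then $U$ is monotone. Also $U\ge F$, because $F$ is monotone and the score never
falls. We show that $U\ge T_fU$.

Fix $s$. If no history has a state at least $s$, then $U(s)=1\ge(T_fU)(s)$. Otherwise take such a
history $h$, with state $r\succeq s$ and price $p$. Put $e=V(h)-U(s)\ge0$. We bound the expected
final score given the next event. Throughout we use that the crowd can only move the state up.

If the event is news $\nu$, the next history has a state at least $\nu(r)\succeq\nu(s)$. So the
expected final score is at least $U(\nu(s))$.

Let the event be an idea $(c,G)$. Whatever the newcomer does, the state stays at least $s$, so
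\begin{equation}\label{eq:floor}
V'\ge U(s).
\end{equation}
By (E2), $p\le U(s)+e+\eta$, and hence $(p-V')^+\le e+\eta$. If she publishes $G(r)$, the expected
final score is at least $w=U(G(r))$, however she trades. So $w$ is a target, and $w\ge U(G(s))$.
Lemma~\ref{lem:newcomer} gives
\begin{align*}
\E V'&=p+\E(V'-p)^+-\E(p-V')^+\\
&\ge p+\E(w-p)^+-\kappa(c)-e-\eta\ \ge\ \E_G\,U(G(s))-f(c)-e .
\end{align*}
With \eqref{eq:floor}, this yields $\E V'\ge\max\{U(s),\ \E_GU(G(s))-f(c)\}-e$.

Averaging over the event gives $V(h)\ge(T_fU)(s)-e$, that is, $U(s)+2e\ge(T_fU)(s)$. We can choose
$h$ with $e$ as small as we like. So $U\ge T_fU$. After the opening the state is at least $s_0$, and
Lemma~\ref{lem:verify} gives $\E[x]\ge U(s_0)\ge\OPT(f)$.

(b) Let $\phi$ assign a probability of attempting to each pair of a state and an idea. Let
$V_\phi(s)$ be the expected final score from $s$ if newcomers attempt according to $\phi$, every
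result is published, and the crowd publishes nothing. This is a finite Markov chain that is absorbed
in the final states for every $\phi$. So $V_\phi$ solves a non-singular linear system and is
continuous in $\phi$.

Let $\mathcal{R}(\phi)$ be the set of all $\phi'$ that give probability $1$ to the pair
$(s,(c,G))$ when
\[ B\,\E\big[\big((V_\phi(G(s))-V_\phi(s))^+\big)^2\big]>c, \]
and probability $0$ when the reverse strict inequality holds. This correspondence has a closed graph
and non-empty convex values. By Kakutani's theorem it has a fixed point $\phi$. Write $V=V_\phi$.

Let the crowd always move the price to $V$ of the current state; it holds enough tickets to do so.
Then (E2) holds with $\eta=0$. A newcomer at $s$ faces the price $V(s)$, and her trade does not
affect the law of $x$. Without publishing she can expect at most $0$. With a result $s'$ it is
optimal to buy up to $\max\{V(s),V(s')\}$ and publish, which earns $B((V(s')-V(s))^+)^2$. Let her do
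so. Since $\phi\in\mathcal{R}(\phi)$, her decision to attempt is optimal too, and (E1) holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
By the Cauchy--Schwarz inequality, $\E\sum\sqrt{c}\le(\E\sum1)^{1/2}(\E\sum c)^{1/2}=\sqrt{dC}$, with
sums over the plan's attempts. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quiet}]
Let $\delta>0$ be the probability of news, and let $f=\kappa+\tau$. Fix a play that satisfies (E1).
Let $u(s)$ be the largest multiple of $\tau$ in $[0,1]$ such that
\[ V(h)\ge p(h)\quad\text{for every history $h$ with } s(h)\succeq s \text{ and } p(h)\le u(s). \]
The function $u$ is monotone. Every multiple of $\tau$ that is at most $F(s)$ has the displayed
property, so $u+\tau\ge F$. By definition, $u(s')$ is a target for a result $s'$.

Put $U(s)=F(s)$ if $s$ is final, and $U(s)=u(s)+\tau$ otherwise. Then $F\le U\le u+\tau$. We show
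that $U\ge T_fU$. At a final state this is an equality. At any other state with $u(s)=1$ it holds
because $U\le1+\tau$ everywhere.

So let $s$ be not final, with $u(s)<1$. Put $p=u(s)+\tau=U(s)$ and
\[ v=\inf\{V(h):\ s(h)\succeq s,\ p(h)=p\}. \]
Since $u(s)$ is maximal, the set is not empty and $v<p$. Take any history $h$ in it, with state
$r\succeq s$, and consider the next event.

After news $\nu$, the final score is $F(\nu(r))\ge F(\nu(s))=U(\nu(s))$.

After an idea $(c,G)$ we have $V'\ge v$. Indeed, if the newcomer buys, then $V'\ge p$ by
Lemma~\ref{lem:newcomer}. If she does not, the next history again has price $p$ and a state at least
$s$. It follows that $V'\ge p+(V'-p)^+-(p-v)$. Apply Lemma~\ref{lem:newcomer} with the target
$w=u(G(r))\ge U(G(s))-\tau$. It gives
\[ \E(V'-p)^+\ \ge\ \max\big\{0,\ \E_GU(G(s))-f(c)-p\big\}. \]
Since $p=U(s)$, we get $\E V'\ge\max\{U(s),\ \E_GU(G(s))-f(c)\}-(p-v)$.

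Ideas have probability $1-\delta$, so $V(h)\ge(T_fU)(s)-(1-\delta)(p-v)$. Take the infimum over $h$:
\[ (T_fU)(s)\ \le\ v+(1-\delta)(p-v)\ \le\ p\ =\ U(s). \]
By Lemma~\ref{lem:verify}, $U(s_0)\ge\OPT(f)$. The opening speculator has $c=0$, faces price $0$,
and has the target $u(s_0)$. So Lemma~\ref{lem:newcomer} gives
$\E[x]\ge u(s_0)\ge U(s_0)-\tau\ge\OPT(f)-\tau$.

Existence follows by the truncation argument of Fudenberg and Levine~\cite{fl}. For each $n$, let
the newcomers after round $n$ do nothing, and choose pure best responses for the others by backward
induction. There are countably many decision points, each with finitely many actions. So along a
subsequence the action at every decision point is eventually constant. From any history, the
challenge closes within $k$ more rounds with probability at least $1-(1-\delta)^k$. Hence the
expected final score after each history converges along the subsequence to its value under the
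limit strategies. The inequalities of (E1) pass to the limit.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Fix $0<c\le B$, an integer $m\ge1$, a cost $\gamma\in(0,c)$ and a weight $\beta>0$. The states are
$0,\dots,2m$ in their usual order, and $s_0=m$. The two ends are final. The score is $1$ at $2m$ and
$0$ elsewhere. There are three events, with probabilities in the ratio $1:1:\beta$. Away from the
ends, news moves the state down by one, a \emph{cheap} idea of cost $\gamma$ moves it up by one, and
a \emph{dear} idea of cost $c$ moves it up by one. All three maps are monotone.

\emph{Any mechanism.} Let $Z_t$ count the dear steps made in the first $t$ rounds, and let
$Z=\lim Z_t$. Consider a history at which a dear idea would lead to a step with probability $\phi$.
By (M1), its finder expects a net payment of at least $c$ times her probability of attempting, which
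is at least $\phi$. A newcomer with a cheap idea can act in the same way and keep at least
$(c-\gamma)\phi$. By (M2), her expected net payment is at least this much. Cheap ideas are $1/\beta$
times as likely as dear ones. Sum over the rounds. All other expected net payments are non-negative
by (M1), so (M3) gives
\[ (c-\gamma)\,\E Z/\beta\le B. \]
A cheap step is never more likely than a move down. So $s_t-Z_t$ is a supermartingale, and
$2m\,\E F(s_t)\le\E s_t\le m+\E Z$. Therefore
\begin{equation}\label{eq:mech}
\E[x]\le\frac12+\frac{\beta B}{2m(c-\gamma)}.
\end{equation}

\emph{One plan.} Attempt every idea until the close. The state is then a random walk that steps up
with probability $(1+\beta)/(2+\beta)$. Its expected duration $L_\beta$ is finite, and it tends to
$m^2$, the value for the symmetric walk, as $\beta\to0$. The plan makes $L_\beta/(2+\beta)$ cheap
attempts and $\beta L_\beta/(2+\beta)$ dear ones in expectation. Now $s_t-Z_t$ is a martingale, so
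the plan's expected score is $\frac12+\E Z/(2m)$. Hence
\begin{equation}\label{eq:plan}
\OPT(f)\ge\frac12+\frac{\beta L_\beta}{2+\beta}\Big(\frac1{2m}-f(c)\Big)
-\frac{L_\beta}{2+\beta}\,f(\gamma).
\end{equation}

\emph{Comparison.} By hypothesis, the right side of \eqref{eq:plan} is at most that of
\eqref{eq:mech}. Subtract $\frac12$, let $\gamma\to0$, divide by $\beta$, and let $\beta\to0$:
\[
\frac{m^2}{2}\Big(\frac1{2m}-f(c)\Big)\le\frac{B}{2mc},
\qquad\text{so}\qquad f(c)\ge\frac1{2m}-\frac{B}{m^3c}.
\]
Take $m=\lceil2\sqrt{B/c}\,\rceil$ and $y=m\sqrt{c/B}$. Then $y\in[2,3]$, and the bound equals
$\sqrt{c/B}\,\big(\frac1{2y}-\frac1{y^3}\big)$. Finally,
\[ \frac1{2y}-\frac1{y^3}-\frac18=\frac{(y-2)(4+2y-y^2)}{8y^3}\ge0\quad\text{on }[2,3].\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Condition on the opening. Since $\E[x]=\E V_0$, it is enough to prove each bound for $V_0$, and we
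may assume $V_0>0$.

\emph{A rising path.} At a state $k<d$, the close gives score $0$. So, given that the next round
does not close the challenge, $V_{t+1}$ has mean $V_t/(1-\delta)$. Choose an outcome of that round
with $V_{t+1}\ge V_t/(1-\delta)$, and repeat. Before the close we always have $V_t\le\frac12$, so
this path reaches state $d$ after some finite number $T$ of rounds. On it,
$0<V_0<V_1<\dots<V_T\le\frac12$. Let step $k$ be made in round $t_k$, and put
$\Delta_k=V_{t_k}-V_{t_k-1}$. Then $\sum_k\Delta_k\le\frac12$.

By (C1) and (C2), each $\ell_t$ with $1\le t\le T$ is non-decreasing, and is non-negative on
$[V_t,1]$. The slope of $\ell_{t_k}$ is at least $c_k/\Delta_k$.

\emph{The cap.} For the opening entries, the cap gives $\ell_0(0)\le B$, and (C1) gives
$V_0\,\ell_0(1)+(1-V_0)\,\ell_0(0)\ge0$. So $-\ell_0(1)\le B(1-V_0)/V_0$. The cap for the log after
round $T$, with $x=1$, now gives
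\begin{equation}\label{eq:cap}
\sum_{t=1}^T\ell_t(1)\le B-\ell_0(1)\le B/V_0 .
\end{equation}

(a) Since $1-V_{t_k}\ge\frac12$, we have $\ell_{t_k}(1)\ge c_k/(2\Delta_k)$. By \eqref{eq:cap} and
the Cauchy--Schwarz inequality,
\[ \frac{B}{V_0}\ \ge\ \frac12\sum_k\frac{c_k}{\Delta_k}\ \ge\ \frac{A^2}{2\sum_k\Delta_k}\ \ge\ A^2 . \]

(b) The function $\ell_{t_1}$ has positive slope and is at most $0$ at $V_{t_1-1}>0$. So
$\ell_{t_1}(0)<0$, and some entry has a negative net payment when $x=0$.

(c) Put $R_k=\sum_{t=t_k}^T\ell_t(\frac12)$. The entries of rounds $t_k$ to $T$ form a list that could
be appended at the start of round $t_k$. So for $k<d$, (C3) gives
\[ R_k-R_{k+1}\ \ge\ \ell_{t_k}(\tfrac12)\ \ge\ \ell_{t_k}(V_{t_k})\ \ge\ \rho R_k . \]
By (C1), $R_d\ge c_d$. By \eqref{eq:cap}, $R_1\le B/V_0$. Hence $c_d\le(1-\rho)^{d-1}B/V_0$.

For the converse, take the plan that attempts idea $k$ exactly when the state is $k-1$. While it
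waits for one idea, the challenge closes with probability at most $d\delta/(1-\delta)$. So it reaches
$d$ with probability at least $1-d^2\delta/(1-\delta)\ge\frac34$, and its expected score is at least
$\frac38$. Its charges sum to at most $A/\sqrt{B}=\frac18$. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{af} J.~Abernethy and R.~Frongillo. A collaborative mechanism for crowdsourcing prediction
problems. In \emph{NeurIPS}, 2011.

\bibitem{banerjee} S.~Banerjee, A.~Goel and A.~K. Krishnaswamy. Re-incentivizing discovery:
Mechanisms for partial-progress sharing in research. In \emph{EC}, 2014.

\bibitem{chakraborty} M.~Chakraborty and S.~Das. Trading on a rigged game: Outcome manipulation in
prediction markets. In \emph{IJCAI}, 2016.

\bibitem{chari} V.~V. Chari, M.~Golosov and A.~Tsyvinski. Prizes and patents: Using market signals
to provide incentives for innovations. \emph{Journal of Economic Theory}, 147(2), 2012.

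\bibitem{cohen} L.~R. Cohen and A.~Glazer. Forward markets to spur innovation. Working paper,
University of California, Irvine, 2014.

\bibitem{di} C.~Di, S.~Dimitrov and Q.-M. He. Incentive compatibility in prediction markets: Costly
actions and external incentives. \emph{International Journal of Forecasting}, 35:351--370, 2019.

\bibitem{defk} P.~D\"utting, T.~Ezra, M.~Feldman and T.~Kesselheim. Multi-agent contracts. In
\emph{STOC}, 2023. Full version arXiv:2211.05434.

\bibitem{fl} D.~Fudenberg and D.~Levine. Subgame-perfect equilibria of finite- and infinite-horizon
games. \emph{Journal of Economic Theory}, 31(2), 1983.

\bibitem{infoprize} R.~Hanson. Information prizes. Presented at the Western Economics Association
meeting, 1993. \url{https://hanson.gmu.edu/infoprize.html}.

\bibitem{hanson} R.~Hanson. Combinatorial information market design. \emph{Information Systems
Frontiers}, 5(1):107--119, 2003.

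\bibitem{hirshleifer} J.~Hirshleifer. The private and social value of information and the reward to
inventive activity. \emph{American Economic Review}, 61(4):561--574, 1971.

\bibitem{hlm} H.~Hopenhayn, G.~Llobet and M.~Mitchell. Rewarding sequential innovators: Prizes,
patents, and buyouts. \emph{Journal of Political Economy}, 114(6), 2006.

\bibitem{kr} J.~Kleinberg and P.~Raghavan. Query incentive networks. In \emph{FOCS}, 2005.

\bibitem{kylevila} A.~S. Kyle and J.-L. Vila. Noise trading and takeovers. \emph{RAND Journal of
Economics}, 22(1), 1991.

\bibitem{meloso} D.~Meloso, J.~Copic and P.~Bossaerts. Promoting intellectual discovery: Patents
versus markets. \emph{Science}, 323, 2009.

\bibitem{ost} T.~O'Donoghue, S.~Scotchmer and J.-F. Thisse. Patent breadth, patent life, and the
pace of technological progress. \emph{Journal of Economics \& Management Strategy}, 7(1), 1998.

\bibitem{shi} P.~Shi, V.~Conitzer and M.~Guo. Prediction mechanisms that do not incentivize
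undesirable actions. In \emph{WINE}, 2009.

\bibitem{discovery} N.~Skarphedinsson, H.~Skarphedinsson, A.~Khan, J.~Kornberg and S.~Kjartansson.
Discovery Net: Aligning incentives for open, cumulative AI research. arXiv:2612.06715, 2026.

\bibitem{tomasev} N.~Toma\v{s}ev, M.~Franklin, A.~Kasirzadeh et al. Agentic economies for autonomous
scientific discovery. arXiv:2609.31562, 2026.

\bibitem{zl} L.~Zanolini and D.~V. Le. Who moved the frontier? Paying open frontier challenges with
free identities. arXiv:2611.14974, 2026.

\end{thebibliography}
\end{document}
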